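# Lower bounds for finding coherent node groups in paths and trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed graph segmentation asks us to divide a graph, whose $n$ nodes carry $d$ features, into $k$ ordered groups with small $L_2$ loss and few cross edges. Kumpulainen and Tatti solve the problem on trees, provided that the centroids are given and groups may be empty. We show that neither condition can be dropped unless P = NP.

With free centroids, the problem is NP-hard on a directed path with one feature and equal edge penalties. Under the Exponential Time Hypothesis, such paths require $n^{\Omega(kd\log k)}$ time for every fixed $d\ge1$, when $k$ is part of the input and the features are rationals written in binary. For fixed $d$, an algorithm for trees matches this exponent up to a constant factor. In comparison, $k$-means needs only $n^{O(kd)}$ time.

With given centroids and non-empty groups, the problem is NP-hard on directed paths with two features, which answers a question of Kumpulainen and Tatti. For penalties $0<\lambda_f<\lambda_b$, its best polynomial-time approximation ratio is $\Theta(\lambda_b/\lambda_f)$ unless P = NP, both on trees and on general graphs.

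## 1 Introduction

Time series and discussion threads are paths and trees whose nodes have features. Kumpulainen and Tatti [1] summarize such data by directed graph segmentation (DGS), which adds penalties for forward and backward cross edges to the $k$-means objective.

Trees are a favourable case for their approach. Once the centroids are fixed, a dynamic program finds the best partition in $O(knd)$ time. The centroids, however, are found by a heuristic, and the program may leave groups empty. We ask how far the exact algorithm can be extended.

First, we let the centroids be free. There is reason to hope for a polynomial algorithm on a path with one feature. Without penalties, this is one-dimensional $k$-means, and with an infinite backward penalty it is sequence segmentation. Both are solvable in polynomial time [2, 3].

Our main result is that with equal, finite penalties the problem is NP-hard, and needs $n^{\Omega(k\log k)}$ time under the Exponential Time Hypothesis (ETH). As a function of $k$, this exponent outgrows that of $k$-means in any fixed dimension [4]. The instances behind the ETH bound have $k=\Theta(\log^2n)$ and features of high precision. We then show that the exponent is tight, even for trees.

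Next, we fix the centroids and require non-empty groups. For trees, [1] gives an algorithm that is exponential in $k$ and asks whether the problem is NP-hard. We prove that it is, and determine its approximability up to a constant factor. Table 1 collects the results.

*Table 1. Summary of the bounds. The last row assumes $1<R=\lambda_b/\lambda_f<\infty$.*

| Task | Lower bound | Upper bound |
|---|---|---|
| Free centroids, exact, fixed $d$ | $n^{\Omega(kd\log k)}$ on paths (ETH) | $n^{O(kd\log(kd))}$ on trees |
| Non-empty groups, exact | NP-hard on paths; $2^{\Omega(k)}$ on trees (ETH) | $O(knd+kn4^k)$ on trees [1] |
| Non-empty groups, approximation | $1+(R-1)/25$ on trees (P ≠ NP) | $4R$ on all graphs |

Section 2 gives the definitions and Section 3 reviews earlier work. We prove the main lower bound in Section 4 and the matching upper bound in Section 5. Section 6 treats non-empty groups, and Section 7 concludes.

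## 2 Preliminary notation and problem definitions

We are given a directed graph $G=(V,E)$ with $n$ vertices, features $a:V\to\mathbb Q^d$, and weights $\lambda_f,\lambda_b\ge0$. We write $\Lambda$ for the length of the input in bits. The graph is a tree if its underlying undirected graph is one.

Let $\mathcal S=S_1,\dots,S_k$ be an ordered partition of $V$, with $k\ge2$. An edge from $S_i$ to $S_j$ costs $\lambda_f$ if $i<j$ and $\lambda_b$ if $i>j$. In both cases we say that it is *cut*. Let $e(\mathcal S)$ be the total cost of the cut edges, and define

$$q(\mathcal S,\{\mu_i\})=e(\mathcal S)+\sum_{i=1}^k\sum_{v\in S_i}\|a(v)-\mu_i\|^2 .$$

**Problem 1 (DGS).** Find an ordered partition into $k$ non-empty groups, and centroids $\mu_1,\dots,\mu_k$, minimizing $q$.

**Problem 2 (DGS-PARTITION-NE).** Given the centroids, find an ordered partition into $k$ non-empty groups minimizing $q$.

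In DGS the best centroids are the group means. Writing $\Sigma_i=\sum_{v\in S_i}a(v)$, the cost becomes

$$q(\mathcal S)=\sum_{v}\|a(v)\|^2+e(\mathcal S)-\sum_{i=1}^k\frac{\|\Sigma_i\|^2}{|S_i|}.\tag{1}$$

We use the following consequence of ETH [5]. For some $\epsilon>0$, no $O(2^{\epsilon N})$-time algorithm solves 3-colouring on $N$ vertices, or 3-SAT with $N$ variables and clauses in total.

## 3 Related work

**Clustering.** The $k$-means problem is NP-hard in the plane [6] and solvable in $n^{O(kd)}$ time [4]. Cohen-Addad et al. [7] rule out $n^{o(k)}$ time under ETH in four dimensions, when the centres come from a given set. These hardness results do not apply to scalar features, and the algorithm of [4] prevents an exponent $k\log k$ for $k$-means in fixed dimension.

**Segmentation with recurring levels.** On a path with equal weights, DGS is a jump model in the sense of Bemporad et al. [8]. It is also the penalized form of the $(k,h)$-segmentation of Gionis and Mannila [9], who prove NP-hardness for general dimension and give approximation algorithms.

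**Parametric optimization.** Carstensen [10], Mulmuley and Shah [11], and Gajjar and Radhakrishnan [12] construct graphs with superpolynomially many parametric shortest paths. Our Lemma 1 adapts their three-copy recursion, including the idea of adding a digit to the current state in order to multiply by it. Packing many variables into one squared linear form is an idea of Pardalos and Vavasis [13] and Matsui [14].

These constructions choose a graph or a polytope freely. We may choose only a sequence of numbers, and the main new step is to simulate a wide layered graph with such a sequence (Sections 4.2 and 4.3). Our upper bound combines known tools: prune-and-search [15], its use on tree decompositions [16], and polytope propagation [17].

**Labeling and cuts.** With equal weights and empty groups allowed, the problem with given centroids is uniform metric labeling, which has a 2-approximation [18]. Requiring non-empty groups adds minimum $k$-cut as a special case. We take the use of extreme sets from the work of Nagamochi and Kamidoi [19] on that problem.

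## 4 Computational complexity when the input graph is a path

**Theorem 1.** *Fix $d\ge1$. DGS is NP-hard on directed paths with $\lambda_f=\lambda_b=1$. If ETH holds, then this case cannot be solved in $O(\Lambda^{ckd\log k})$ time, where $c>0$ is a constant independent of $d$.*

By Eq. 1, the cost depends only on the number of cut edges and on the sizes and sums of the groups. We will build a sequence whose best partitions are numerous but agree *exactly* in all these quantities. Arbitrarily small changes to the features then decide which partition wins. This lets a group sum store $\Theta(\log n)$ digits of $\Theta(\log k)$ bits each.

### 4.1 Encoding constraints with chains

A *constraint system* has variables $x_{r,i}\in\{0,\dots,B-1\}$, indexed by a *row* $r\le m$ and a *level* $i\le h$, where $B\ge\max(h,3)$. It has at least one constraint. Each constraint lists the allowed value pairs of two variables, which may coincide. In this section, "polynomial" means polynomial in $m$, $B$, $3^h$ and the number of constraints.

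A *chain* is an integer sequence $0=z_0\le z_1\le\dots\le z_L=Z$. A function of a chain is *additive* if it has the form $\sum_{j=1}^L g_j(z_j)$. It is represented by the tables $g_j$. Put $w=4B^2$. Given a reference chain $\bar z$, we call $z$ *narrow* if $|z_j-\bar z_j|\le w$ for all $j$.

**Lemma 1.** *Given a constraint system, we can compute in polynomial time the numbers $L,Z$, a chain $\bar z$, and integer-valued additive functions $\alpha,\beta_1,\dots,\beta_m$ with the following properties. Let $\Phi=\alpha-\sum_r\beta_r^2$. If the system is satisfiable, then $\Phi(z)=0$ for some narrow chain $z$. Otherwise $\Phi(z)\ge1$ for every chain $z$.*

*Proof.* We first work with a word of *up moves* and *down moves*. A *schedule* takes some of the moves and skips the rest. Its height starts at 0, and a taken move changes it by $+1$ or $-1$. Let $\sigma_j$ be the height after $j$ moves. A function of a schedule is additive if it is a sum of functions of single heights. Note that the indicator of taking move $j$ is $\pm(\sigma_j-\sigma_{j-1})$, so it is additive.

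*The word.* A *block* $U_i$ of level $i$ consists of $B-1$ up moves, and a block $D_i$ of $B-1$ down moves. Let $X_0$ be empty and

$$X_i=X_{i-1}\,U_i\,X_{i-1}\,D_i\,X_{i-1}.$$

The word has one *section* for each constraint. A section consists of $B^2$ up moves, then one copy of $X_h$ for each row, then $B^2$ down moves. Let $J$ be the total number of moves.

For a block, let $t$ be the number of taken moves. Let $\tilde t$ be the sum of $2\ell-1$ over their positions $\ell$ in the block. Then $\tilde t\ge t^2$, with equality exactly when the first $t$ moves are taken. For an up block entered at height $\sigma$, put

$$\pi=(\sigma+t)^2-\sigma^2-\tilde t .$$

The functions $t,\tilde t,\pi$ are additive, and $\pi=2\sigma t$ whenever $\tilde t=t^2$.

*Consistency.* Fix a row $r$, and consider its blocks in all sections. Let $R_i$ be the number of blocks of level $i$, and let $T_i$ and $\tilde T_i$ be the sums of $t$ and $\tilde t$ over them. Level $i$ is *consistent* if all these blocks satisfy $\tilde t=t^2$ and have the same $t$, which we then call $x_{r,i}$. By the Cauchy–Schwarz inequality, $R_i\tilde T_i\ge T_i^2$, with equality exactly when level $i$ is consistent.

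Each copy of $X_j$ contains three copies $X',X'',X'''$ of $X_{j-1}$, in this order. Let $\sigma(X)$ be the height at the start of a copy $X$, and let $\pi_i(X)$ be the value $\pi$ of its first block $U_i$. Summing over all copies of $X_j$ in the row, define

$$Y_j=\sum\big(2\sigma(X'')-\sigma(X')-\sigma(X''')\big),$$
$$P_{ij}=\sum\big(2\pi_i(X'')-\pi_i(X')-\pi_i(X''')\big)\qquad(i<j).$$

We make two observations.

(a) If the levels below $i$ are consistent, then $Y_i=T_i$. Indeed, every copy of $X_{i-1}$ then ends at its starting height. So a copy of $X_i$ whose two blocks of level $i$ take $t$ and $t'$ moves contributes $2(\sigma+t)-\sigma-(\sigma+t-t')=t+t'$.

(b) If the levels up to $i$ are consistent, then $R_iP_{ij}=2Y_iY_j$ for all $j>i$. Indeed, a copy $X$ of $X_{j-1}$ begins with $X_{i-1}U_i$, so $\pi_i(X)=2\sigma(X)x_{r,i}$. Hence $P_{ij}=2x_{r,i}Y_j$, while $Y_i=R_ix_{r,i}$ by (a).

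For an integer $M$, write $M_i=M^{h+1-i}$ and define the additive functions

$$\beta_r=\sum_iM_iY_i,\qquad \alpha_r=\sum_iM_i^2R_i\tilde T_i+\sum_{i<j}M_iM_jR_iP_{ij}.$$

Then

$$\alpha_r-\beta_r^2=\sum_iM_i^2\big(R_i\tilde T_i-Y_i^2\big)+\sum_{i<j}M_iM_j\big(R_iP_{ij}-2Y_iY_j\big).$$

For every schedule, the absolute values of the parentheses sum to $J^{O(1)}$. Choose $M$ larger than this bound. If all levels are consistent, every parenthesis vanishes.

Otherwise, let $i$ be the lowest inconsistent level. The terms whose first index is below $i$ vanish. The square term of level $i$ is at least $M_i^2$ by (a). All remaining terms have coefficients at most $M_i^2/M$. Thus $\alpha_r-\beta_r^2$ is positive, and since it is a multiple of $M^2$, it is at least $M^2$.

*Constraints.* Consider the section of a constraint on $(x_{r,i},x_{r',i'})$. Let $\sigma$ be the height after its initial $B^2$ moves. Let $\pi$ and $\tilde t$ refer to its first block $U_i$ of row $r$, and let $\sigma'$ be the height after its first block $U_{i'}$ of row $r'$. Let $A$ be the set of numbers $Bx+x'$ with $(x,x')$ allowed. Define the additive function

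$$\gamma=\sigma^2-B\pi+B^2\tilde t+[\sigma'\notin A].$$

If all levels of all rows are consistent, then

$$\gamma=(\sigma-Bx_{r,i})^2+[\sigma+x_{r',i'}\notin A].$$

This is non-negative, and it is zero only if the constraint holds.

Take $M$ also larger than any possible value of $\sum|\gamma|$, and let $\alpha=\sum_r\alpha_r+\sum\gamma$. If the system is unsatisfiable, every schedule now has $\Phi\ge1$.

Suppose instead that $x$ is a solution. Take the first $x_{r,i}$ moves of every block of row $r$ and level $i$. In the section of a constraint with first variable $x_{r,i}$, take $Bx_{r,i}$ of the initial moves and equally many of the final moves. This schedule has $\Phi=0$, ends at height 0, and stays within $[0,2B^2]$.

*From schedules to chains.* Let $\zeta_j$ be $\sigma_j$ plus the number of down moves, taken or not, among the first $j$ moves. Schedules ending at height 0 correspond exactly to sequences $\zeta$ from $0$ to $J/2$ with increments in $\{0,1\}$. Set $L=2J$ and $Z=J$, and encode such a schedule by

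$$z_{2j}=2\zeta_j,\qquad z_{2j-1}=\zeta_{j-1}+\zeta_j .$$

A function of $\sigma_j$ becomes a function of $z_{2j}$, which we extend by zero to the other arguments. Consider the additive function

$$\kappa(z)=J/2-\#\{j\text{ odd}:z_j\text{ odd}\}+J\cdot\#\{j\text{ even}:z_j\text{ odd}\}.$$

If the last count is non-zero, then $\kappa\ge1$. Otherwise the odd entries of $z$ are distinct, so $\kappa\ge0$, with equality exactly when every odd number in $[0,Z]$ occurs. This happens exactly when $z$ encodes a schedule.

We add $\kappa$ to $\alpha$, multiplied by an integer that exceeds the bound on $|\Phi|$ given by the tables. Chains that encode no schedule then have $\Phi\ge1$. Finally, let $\bar z$ encode the schedule that skips every move. The schedule built from a solution then gives a narrow chain. ∎

### 4.2 A sequence whose best labelings are tours

Put $Q=36B^2$ and $H=LQ+2Z$. The *tour* of a chain $z$ is an integer sequence $y_0,\dots,y_H$ from $0$ to $LQ$. Each step is an *advance* ($+1$) or a *retreat* ($-1$). The tour has $L$ laps. Lap $j$ starts at $(j-1)Q$, repeats the pair "advance, retreat" $z_j-z_{j-1}$ times, and then advances $Q$ times.

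Modulo $Q$, all tours use the same multiset of steps. This will give us the exact ties.

Let $\bar y$ be the tour of $\bar z$. An integer $y$ is *open in round* $\ell$ if $y\equiv\ell\pmod 2$ and $|y-\bar y_\ell|\le2w$. Since $Q>4w+2$, the open integers of a round are distinct modulo $Q$. A tour is *open* if every $y_\ell$ is open in round $\ell$.

The tour of a narrow chain is open. To see this, note that the tour first reaches $y\in[(j-1)Q+2,\,jQ+1]$, where $y\le LQ$, in round $y+2z_j$. These rounds differ from those of $\bar y$ by at most $2w$, so the running maxima of the two tours also differ by at most $2w$. A tour is at most 1 below its running maximum. Hence $|y_\ell-\bar y_\ell|\le2w+1$, and this difference is even.

**The sequence.** Let $C=c_0HQ^3$ for a large integer constant $c_0$, and let both edge weights be $\lambda=QC^2$. For now the features are scalars. The *main path* consists of $H$ *plateaus*, with *ramp* $\ell$ placed between plateaus $\ell$ and $\ell+1$.

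- An odd plateau is *low*. It has $2C$ vertices with feature $-C$.
- An even plateau is *high*. It has $2C$ vertices with feature $C+Q$.
- A ramp has the $Q$ features $\frac12,\frac32,\dots,Q-\frac12$. They increase on odd ramps and decrease on even ramps.

Number the $Q+1$ edges incident to a ramp by $0,\dots,Q$, from its low side to its high side. To *shift* such an edge by $\xi$ is to add $\xi$ to the feature on its low side and subtract $\xi$ from the feature on its high side. A shift changes the group sums only if the edge is cut.

Edge $s$ of ramp $\ell$ is *blocked* if no open integer of round $\ell$ is congruent to $s$ modulo $Q$. We shift every blocked edge by 1.

**The centres.** We use $Q+2$ centres.

- For even $s\in[0,Q-2]$, the advance $s\to s+1$ has the *low* centre $-C+s+\frac12$.
- For odd $s\in[1,Q-1]$, the advance $s\to s+1$ has the *high* centre $C+s+\frac12$.
- The retreat $1\to0$ has the high centre $C+\frac12$.
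- There is one *middle* centre, $Q/2$.

A *labeling* assigns a centre to every vertex of the main path. Its *pinned cost* is the value of $q$ with these centres as centroids.

A tour defines a labeling as follows. Plateau $\ell$ gets the centre of the step $y_{\ell-1}\to y_\ell$, read modulo $Q$. If this step is an advance to a multiple of $Q$, then all of ramp $\ell$ gets the middle centre. Otherwise ramp $\ell$ is cut at edge $y_\ell\bmod Q$, and each side joins its plateau.

**Lemma 2.** *A labeling that does not come from an open tour has a pinned cost at least $C/2$ larger than that of every open tour.*

*Proof.* Call ramp vertices middle. A vertex is *mismatched* if its type (low, middle or high) differs from that of its centre. Count one unit for each mismatched vertex and $Q$ units for each cut edge. Every unit costs at least $(C-2Q)^2$, whereas a tour costs at most

$$2Q(H-1)C^2+O(HQ^2C).$$

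A plateau consisting of mismatched vertices costs $\Omega(C^3)$, which is far more. So we may choose a matched vertex in each plateau.

Between two consecutive chosen vertices there is at least one cut edge. If there is exactly one, then all $Q$ ramp vertices are mismatched. In every case this stretch has at least $2Q$ units. If the total exceeds $2Q(H-1)$, then the labeling costs at least $C^2-O(HQ^2C)\ge C/2$ more than any tour.

We may therefore assume that the total is exactly $2Q(H-1)$. Then each plateau $\ell$ has a single centre $\pm C+\omega_\ell$ of its own type. Each ramp is either cut at exactly one edge, or is entirely middle and cut at edges $0$ and $Q$. Let $s_\ell$ and $s'_\ell$ be the numbers of the cut edges just before and just after plateau $\ell$, with $s_1=0$ and $s'_H=Q$. Note that $s'_\ell\equiv s_{\ell+1}\pmod Q$.

Ignore the shifts for a moment. A ramp vertex with feature $u$ and centre $C+\omega$ costs $C^2+2C(\omega-u)+O(Q^2)$. Over the ramp features above $s$,

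$$\sum_{u>s}2(\omega-u)=(\omega-s)^2-(\omega-Q)^2 .$$

The high plateau itself costs $2C(\omega-Q)^2$, which cancels the last term for its two sides.

Similarly, a ramp vertex with centre $-C+\omega$ costs $C^2+2C(u-\omega)+O(Q^2)$. Here $\sum_{u<s}2(u-\omega)=(\omega-s)^2-\omega^2$, and the low plateau costs $2C\omega^2$. On every ramp, the terms $C^2$ and the cut edges together cost $2QC^2$.

The shifts add a constant, plus twice the difference between the centres on the high and low sides of each blocked edge. The pinned cost is therefore

$$K+C\sum_{\ell=1}^H\big[(\omega_\ell-s_\ell)^2+(\omega_\ell-s'_\ell)^2\big]+\Pi+O(HQ^3).$$

Here $K$ does not depend on the labeling. We have $\Pi=0$ if no blocked edge is cut, and $\Pi\ge 2(C-Q)\ge C$ otherwise.

Each $\omega_\ell$ is half an odd integer, so each bracket is either $\frac12$ or at least $\frac52$. An open tour has $\Pi=0$ and all brackets equal to $\frac12$. By the choice of $C$, it remains to show that no other labeling has both properties.

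Take a labeling that has both. Let $y_\ell$ be the open integer of round $\ell$ congruent to $s'_\ell$, with $y_0=0$ and $y_H=LQ$. The numbers $s_\ell$ and $s'_\ell$ have different parities, so they are consecutive, with midpoint $\omega_\ell$. The available centres allow only $s'_\ell=s_\ell+1$ or $(s_\ell,s'_\ell)=(1,0)$.

Since $|y_\ell-y_{\ell-1}|\le4w+1<Q-1$, we get $y_\ell-y_{\ell-1}=s'_\ell-s_\ell$. The last step is an advance, because $s'_H=Q$. Thus $y$ is an open tour, and the labeling comes from it. ∎

### 4.3 Releasing the centroids

Let $k=Q+3$, and let $n_0$ be the number of vertices in the main path. Choose a polynomially bounded integer $\Gamma$ that exceeds the pinned cost of every open tour by more than $k\lambda+1$. Put $\delta=1/(100Cn_0)$, and introduce a *dummy* centre $\Gamma+2C$.

In front of the main path we place $k$ *runs*, one for each centre, with the dummy run last. A run has $\Gamma/\delta^2$ vertices whose feature is its centre. A tour now defines a partition into $k$ non-empty groups, in which each run joins the group of its centre. If $d>1$, we pad all features and centres with zeros.

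**Lemma 3.** *Suppose that each feature of the main path is moved by a distance at most $\delta$. Then some optimal solution of DGS comes from an open tour.*

*Proof.* Moving the features and the centres by at most $\delta$ changes the cost of any labeling by at most $16C\delta n_0<1$. In particular, an optimal partition $\mathcal S$ costs less than $\Gamma$.

Each run therefore has a vertex within $\delta$ of its centroid. The centres are at least 1 apart, so these $k$ vertices lie in different groups. Thus every centre has its own centroid within distance $\delta$. No vertex of the main path is in the dummy group, as it would cost more than $\Gamma$. It follows that $\mathcal S$ cuts at least $k$ edges before the first vertex of the main path.

Keep the centroids of $\mathcal S$ fixed, and put each run in its own group. This gives every run vertex its nearest centroid and cuts exactly $k$ of those edges, so the solution remains optimal. If the labeling of the main path did not come from an open tour, then replacing it with that of $\bar y$ would save at least $C/2-2>0$, by Lemma 2. ∎

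*Proof of Theorem 1.* Take a constraint system with $m=wd$ rows and build the sequence above.

*Exact ties.* Every tour makes the retreat $Z$ times, the advance $0\to1$ exactly $L+Z$ times, and each other advance $L$ times. It gives $L-1$ ramps to the middle group. In an open tour, the size and the sum of a segment are determined by its centre, because no blocked edge is cut. So all open tours have the same group sizes, the same group sums, and the same number of cut edges.

*Adding the objective.* Call $u\in\{2,4,\dots,Q-2\}$ a *site*. Its two groups are the high group of $u-1\to u$ and the low group of $u\to u+1$. Different sites have disjoint pairs of groups.

We can *load* a site with any additive function $\Xi(z)=\sum_j\xi_j(z_j)$ with values in $\mathbb Q^d$. For each $j\le L$ and $t\in\{0,\dots,Z\}$ such that $y=(j-1)Q+u$ is open in round $y+2t$, shift edge $u$ of ramp $y+2t$ by $\xi_j(t)$. No edge is shifted twice, since the open integers of a round are distinct modulo $Q$.

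An open tour with chain $z$ cuts edge $u$ exactly in the rounds $(j-1)Q+u+2z_j$. So the sum of the low group gains $\Xi(z)$, and the sum of the high group loses $\Xi(z)$. By Eq. 1, the cost changes by a constant plus

$$2\nu_u\langle\Xi(z),e_1\rangle-\rho_u\|\Xi(z)\|^2 .\tag{2}$$

Here $e_1$ is the first unit vector, $\nu_u\ge1$ is the difference of the two group means before loading, and $\rho_u\le2$ is the sum of the reciprocals of the two group sizes. Neither depends on $z$.

There are at least $2w+1$ sites. Split $(\beta_1,\dots,\beta_m)$ into $w$ vectors of length $d$, and give each vector $b$ its own two sites $u,u'$. For a small rational $\eta>0$, load them with $\eta\theta b/\nu_u$ and $-\eta\theta b/\nu_{u'}$. We choose the rational $\theta$ so that

$$\theta^2\big(\rho_u/\nu_u^2+\rho_{u'}/\nu_{u'}^2\big)\in[1-\eta,1+\eta].$$

The linear terms of Eq. 2 cancel within each pair. Load one further site $u$ with $\eta^2\alpha e_1/(2\nu_u)$. An open tour with chain $z$ now costs

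$$K'+\eta^2\big(\Phi(z)+\varepsilon(z)\big),\qquad|\varepsilon(z)|\le\eta\Big(\alpha(z)^2+\sum_r\beta_r(z)^2\Big),$$

where $K'$ is computable and independent of $z$.

Choose $\eta$, with polynomially many bits, so small that $|\varepsilon|\le\frac14$ and no feature moves by more than $\delta$. By Lemmas 1 and 3, the optimum is at most $K'+\eta^2/2$ if and only if the system is satisfiable. Dividing all features by $6BC=\sqrt\lambda$ gives an equivalent instance with both weights equal to 1. The whole construction takes polynomial time.

*Choosing the parameters.* We reduce from 3-colouring a graph with $N$ vertices, using one constraint for each edge. For NP-hardness, take $h=1$ and $B=N+2$. Give each vertex its own variable, whose value modulo 3 is its colour.

For the ETH bound, let $B=h=3^g$, and let each variable hold the colours of $g$ vertices. Take the least $g$ with $mhg=4dB^3g\ge N$. For large $N$ we have $4dB^3g\le54N$ and $B\ge d$. The construction then takes $2^{O(B)}=2^{o(N)}$ time, so $\log\Lambda=O(B)$. Since $k=36B^2+3$,

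$$kd\log k\cdot\log\Lambda=O(dB^3g)=O(N),$$

with an absolute constant. An $O(\Lambda^{ckd\log k})$-time algorithm would thus solve 3-colouring in $2^{O(cN)}$ time. This contradicts ETH if $c$ is small enough. ∎

## 5 Finding the optimal segmentation when the input graph is a tree

Next we show that, for fixed $d$, the exponent in Theorem 1 has the right order.

**Theorem 2.** *For any weights $\lambda_f,\lambda_b$, DGS on trees can be solved in $n^{O(kd\log(kd))}\Lambda^{O(1)}$ time.*

We need two lemmas. The first is the standard cutting lemma, which we prove in order to track the dependence on the dimension.

**Lemma 4.** *Let $\mathcal H$ be a multiset of hyperplanes in $\mathbb R^D$, and let $r\ge2$. The cube $[-1,1]^D$ can be covered by $(Dr)^{O(D)}$ closed $D$-dimensional simplices, such that the interior of each meets at most $|\mathcal H|/r$ of the hyperplanes.*

*Proof.* Whether a hyperplane meets the interior of a simplex depends only on its signs at the $D+1$ corners. Any $s$ hyperplanes have at most $(2s+1)^D$ sign patterns. Hence the subsets of $\mathcal H$ defined by simplices have VC-dimension $O(D^3)$.

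By the $\epsilon$-net theorem [20], there are $s=(Dr)^{O(1)}$ hyperplanes such that any open simplex avoiding them meets at most $|\mathcal H|/r$ members of $\mathcal H$. Cut the cube with these hyperplanes, and take the barycentric subdivision of every cell.

A simplex of the subdivision is specified by a cell and a descending sequence of $D$ faces. Each face is the intersection of the previous one with one of $s+2D$ hyperplanes. This gives at most $(2s+1)^D(s+2D)^D$ simplices. ∎

**Lemma 5.** *Consider a tree with $n\ge2$ nodes, each having at most $k$ allowed labels. For an assignment $f$ of labels, let*

$$\psi(f)=\sum_v\psi_v(f(v))+\sum_{(u,v)\in E}\psi_{uv}(f(u),f(v))\in\mathbb R^D .$$

*Then the convex hull of the vectors $\psi(f)$ has $n^{O(D\log(kD))}$ extreme points.*

*Proof.* Let $F(\theta)=\min_f\langle\theta,\psi(f)\rangle$. Let $N(n)$ be the least number such that every instance with at most $n$ nodes has $N(n)$ linear functions, one of which equals $F$ at each point of the cube. Each extreme point is the unique minimizer on an open subset of the cube, so there are at most $N(n)$ extreme points. Clearly $N(1)\le k$.

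More than half of the nodes have degree at most 2. Since a tree is bipartite, they include an independent set $I$ with $|I|\ge n/4$.

Take a node $v\in I$, labels for its neighbours, and two labels for $v$. Unless the two resulting local costs are identical, they agree on a hyperplane of values $\theta$. This gives at most $k^4/2$ hyperplanes for each $v$. Apply Lemma 4 to all of them, with $r=k^4$.

For each simplex, at least half of the nodes in $I$ have no hyperplane meeting its interior. Throughout the simplex, a best label of such a node is a fixed function of the labels of its neighbours. We can therefore delete the node and move its contribution to a new edge between its two neighbours, or to its only neighbour.

The result is a tree with at most $7n/8$ nodes that has the same $F$ on the simplex. Thus $N(n)\le(kD)^{O(D)}N(\lfloor7n/8\rfloor)$, which proves the claim. ∎

*Proof of Theorem 2.* Try each of the at most $n^k$ ways to choose distinct vertices $v_1,\dots,v_k$, and force $v_i\in S_i$. Let $\psi$ list $e(\mathcal S)$, the sizes $|S_i|$, and the sums $\Sigma_i$. It has the form required in Lemma 5, with $D=k(d+1)+1$. The right side of Eq. 1 is concave in $\psi$ when all sizes are positive, so some extreme point is optimal.

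We list the extreme points from the leaves upwards. For each node, each of its labels, and each initial segment of its children, we store the extreme points for that partial subtree, together with assignments attaining them.

To add a child, we form all sums of a stored vector of the node, a stored vector of the child, and the corresponding edge vector. We then discard duplicates, and discard the non-extreme points by linear programming. Lemma 5 bounds the length of every list, and the running time follows. ∎

## 6 Requiring non-empty groups

We now turn to the question left open in [1].

**Theorem 3.** *For any fixed $\lambda_f,\lambda_b$ that are not both zero, DGS-PARTITION-NE is NP-hard on directed paths with $d=2$.*

*Proof.* Reversing the order of the centroids swaps the weights, so assume $\lambda_b>0$. We reduce from exact cover by 3-sets, with universe $\{1,\dots,N\}$ and every element in some set.

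Choose distinct rational unit vectors $u_1,\dots,u_N$ in the plane, and a large number $K$. The centroids are $\mu_0=0$ and $\mu_j=2Ku_j$, in this order. Each set $\{j_1<j_2<j_3\}$ gives three consecutive vertices with features $Ku_{j_1},Ku_{j_2},Ku_{j_3}$. We put a vertex with feature 0 between consecutive triples and at both ends of the path.

The centroids nearest to $Ku_j$ are exactly $\mu_0$ and $\mu_j$. For large $K$, an optimal partition assigns every vertex to a nearest centroid, which fixes the $L_2$ loss.

A maximal stretch of $t$ vertices outside group 0 then costs $t\lambda_f+\lambda_b$, and $t\le3$. The stretches must cover all $N$ elements. So the edges cost at least $N\lambda_f+N\lambda_b/3$, and this value is attainable exactly when an exact cover exists. ∎

On trees, unequal weights also make the problem hard to approximate. The next reduction uses repeated centroids, which the problem definition allows.

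**Theorem 4.** *Fix $0\le\lambda_f<\lambda_b$, and consider DGS-PARTITION-NE on arborescences of depth 2 with $d=1$. If $\lambda_f>0$, it is NP-hard to approximate within $1+(\lambda_b/\lambda_f-1)/25$. If $\lambda_f=0$, it is NP-hard to approximate within any factor. In both cases, ETH rules out an exact algorithm running in $2^{o(k)}\Lambda^{O(1)}$ time.*

*Proof.* Take a formula with $N$ variables and $M$ clauses of three literals each. The root has one child for each of the $2N$ literals, and a literal has one leaf for each of its occurrences.

Assign widely separated numbers to the root, the variables, and the clauses. The feature of the root is its own number. The feature of a literal is the number of its variable, and that of a leaf is the number of its clause.

The centroids are these numbers in the following order: the root, all variables, all clauses, all variables again, and all clauses twice more. Then $k=n=1+2N+3M$, so every group is a single vertex. With enough separation, an optimal partition has zero $L_2$ loss.

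Call a literal true if it takes the earlier group of its variable. Every clause must place one of its leaves in its earliest group. An edge is backward exactly when it leads from a false literal to such a leaf. So the optimum is

$$(n-1)\lambda_f+(\lambda_b-\lambda_f)\,u,$$

where $u$ is the least number of clauses that an assignment leaves unsatisfied. Since $k=O(N+M)$, the ETH bound follows.

For every $\epsilon>0$, it is NP-hard to distinguish $u=0$ from $u\ge(\frac18-\epsilon)M$ [21]. By repeating the clauses we can ensure $n\le(3+\epsilon)M$. For small $\epsilon$, the second case gives $u>n/25$, which proves both approximation claims. ∎

The linear dependence on $\lambda_b/\lambda_f$ is correct, even for general graphs.

**Theorem 5.** *If $0<\lambda_f\le\lambda_b$, then DGS-PARTITION-NE has a polynomial-time $4\lambda_b/\lambda_f$-approximation on all directed graphs.*

*Proof.* Lowering $\lambda_b$ to $\lambda_f$ changes every cost by a factor of at most $\lambda_b/\lambda_f$. So it suffices to give a 4-approximation when both weights equal $\lambda$. Let $\mathit{OPT}$ be the optimum for these weights.

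Let $\partial(X)$ count the edges with exactly one end in $X$. A non-empty set $X$ is *extreme* if $\partial(Y)>\partial(X)$ for every non-empty $Y\subsetneq X$. The extreme sets form a laminar family, which can be listed in polynomial time [22]. Every non-empty set $S$ contains an extreme set $X$ with $\partial(X)\le\partial(S)$: take a minimal non-empty subset that minimizes $\partial$.

Choose extreme sets $X_1,\dots,X_k$ with linearly independent indicator vectors, minimizing

$$\sum_i\Big(\lambda\,\partial(X_i)+\sum_{v\in X_i}\|a(v)-\mu_i\|^2\Big).$$

This asks for a minimum-weight common independent set of size $k$ in a partition matroid and a linear matroid on the pairs $(i,X)$. It is solvable in polynomial time [23]. Extreme subsets of the optimal groups are disjoint, hence independent, so the minimum is at most $2\mathit{OPT}$.

Use the algorithm of [18] to find a partition of cost at most $2\mathit{OPT}$, possibly with empty groups. Move each vertex of $\bigcup_i X_i$ to the group of the smallest $X_i$ containing it.

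By laminarity and independence, no $X_i$ is covered by smaller chosen sets, so every group is now non-empty. Every newly cut edge has exactly one end in some $X_i$. The cost therefore grows by at most $2\mathit{OPT}$. ∎

## 7 Concluding remarks

We studied the two conditions under which directed graph segmentation is easy on trees. With free centroids and fixed $d$, the optimal exponent of $n$ is $\Theta(k\log k)$ under ETH, and a path with scalar features already attains it. With non-empty groups, the exponential dependence on $k$ in the algorithm of [1] cannot be made subexponential under ETH.

The factor $\log k$ depends on numerical precision. For integer features of polynomial size, a dynamic program over all group sizes and sums takes only $n^{O(kd)}$ time. Our reduction also lets $k$ grow with $n$, so it does not exclude an $f(k,d)\,n^{O(kd)}$ algorithm for paths. Whether one exists remains open, as does the constant in the approximation threshold $\Theta(\lambda_b/\lambda_f)$.
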